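\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{infthm}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dbar}{\overline{d}}
\newcommand{\lm}{\ell_{\max}}

\title{Optimal Bidirectional Estimation of Multi-Step Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a bidirectional algorithm for estimating the probability $p$ that a Markov chain is at a given target after $\ell$ steps, to within $\max\{\epsilon p,\delta\}$. For a chain of average degree $\dbar$ and a uniformly random target, Banerjee and Lofgren obtained running time $\widetilde O(\ell^{3/2}\sqrt{\dbar/\delta})$ at constant $\epsilon$. We reduce this to $O(\ell\sqrt{\dbar/\delta})$. For general $\epsilon$ and $n$ states our bound is $O(\ell\sqrt{\dbar\Lambda})$, where $\Lambda=\delta^{-1}\min\{1/\epsilon,\,1+1/(n\delta)\}$. We prove that this is optimal up to an absolute constant, jointly in all parameters, whenever it is below both the number of states and the cost of Monte Carlo. The main idea is to let a randomly rounded power iteration decide how much mass the reverse stage pushes. The variance of the resulting estimator does not grow with $\ell$.
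\end{abstract}

\section{Introduction}

Heat kernels, stationary probabilities and many network similarity scores are computed from entries of powers of a stochastic matrix. The underlying task is \emph{multi-step transition probability estimation} (MSTP-estimation)~\cite{BL15}. The input is a transition matrix $P$ on $n$ states, a source distribution $\sigma$, a target $t$ and a length $\ell\ge1$, and the quantity sought is
\[
p^\ell_\sigma[t]=\sigma P^\ell e_t .
\]
Here $\sigma$ is a row vector and $e_t$ is the column indicator of $t$. Given $\epsilon,\delta\in(0,1]$, we call an estimate $\widehat p$ of a number $p$ \emph{accurate} if it meets the criterion of~\cite{BL15}:
\begin{equation}\label{eq:acc}
|\widehat p-p|<\max\{\epsilon p,\delta\}.
\end{equation}

Let $\dbar\ge 1$ be the number of nonzero entries of $P$ divided by $n$. Banerjee and Lofgren~\cite{BL15} combine reverse pushes from $t$ with random walks from $\sigma$. Their estimator is accurate for every target, and its running time averaged over targets is $\widetilde O(\ell^{3/2}\sqrt{\dbar/\delta})$ at constant $\epsilon$. The factor $\sqrt{\dbar/\delta}$ has since been shown necessary for PageRank walks of constant expected length~\cite{BJTWY25}. This paper determines the dependence on the walk length and on the accuracy as well.

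\subsection{Our Results}

Our estimator has two stages.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Reverse stage.} We run a reverse power iteration from $t$, called the \emph{pilot}, in which entries below a threshold $\theta$ are randomly rounded to $0$ or $\theta$. At each state we push only the amount by which the pilot exceeds $\theta$.
\item \textbf{Forward stage.} We sample $N$ walks from $\sigma$ and add up the residuals that they meet.
\end{itemize}

\begin{infthm}[Informal; see Section~\ref{sec:analysis}]
For every chain, source, target and length, the estimate is unbiased and has variance at most $21\,\theta\,p^\ell_\sigma[t]/N$.
\end{infthm}

The threshold rule of~\cite{BL15} has the same bound on its reverse cost as ours, but its variance can be of order $\ell\,\theta\,p^\ell_\sigma[t]/N$ (Section~\ref{sec:intuition}). To state our running time, put
\begin{equation}\label{eq:Lambda}
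\Lambda=\frac1\delta\,\min\Big\{\frac1\epsilon,\ 1+\frac1{n\delta}\Big\}.
\end{equation}

\begin{infthm}[Informal; see Section~\ref{sec:analysis}]
One can compute an estimate that is accurate with probability at least $4/5$ for every target, in expected time $O(\ell\sqrt{\dbar\Lambda})$ for a uniformly random target. All lengths up to $\lm$ can be estimated together in expected time $\widetilde O(\lm\sqrt{\dbar/(\epsilon\delta)})$.
\end{infthm}

The first bound is $O(\ell\sqrt{\dbar/\delta})$ if $\epsilon$ is constant. It is also $O(\ell\sqrt{\dbar/\delta})$ for \emph{every} $\epsilon$ if $\delta\ge1/n$.

\begin{infthm}[Informal; see Section~\ref{sec:lower}]
If $2\le\dbar\le\Lambda$ and $n\ge8\ell\sqrt{\dbar\Lambda}$, then every algorithm needs $\Omega(\ell\sqrt{\dbar\Lambda})$ queries on some chain, on average over targets.
\end{infthm}

When $\dbar>\Lambda$, Monte Carlo alone is faster, at $O(\ell\Lambda)$. We do not claim optimality when $n$ is much smaller than $\ell\sqrt{\dbar\Lambda}$, where reading the whole chain may take fewer queries. Nor do we claim it in the failure probability, whose logarithm enters our bounds linearly and enters the analysis of~\cite{BL15} under a square root.

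\subsection{Existing Approaches for MSTP-Estimation}

Reverse pushes were introduced for PageRank by Andersen et al.~\cite{ABC07}. They were combined with forward walks in FAST-PPR~\cite{LBGS14} and BiPPR~\cite{LBG16}. The closest work to ours is~\cite{BL15}, whose bound is, to our knowledge, the best previously known for fixed-length probabilities in general chains. We use its level-by-level invariant and its argument for averaging over targets. Balancing its two cost bounds gives $\ell^{3/2}\epsilon^{-1}\sqrt{\dbar/\delta}$ up to logarithms. Our gain in $\epsilon$ comes from standard tools, namely Chebyshev's inequality applied to~\eqref{eq:acc} and a data-dependent sample size in the spirit of~\cite{DKLR00}. Our gain in $\ell$ needs the new reverse stage.

Most later work concerns geometrically stopped walks. With a constant stopping probability, Bertram et al.\ give tight worst-case and average-case bounds on directed graphs~\cite{BJTWY25}, and also study instance optimality~\cite{BJTWY26}. On undirected graphs, worst-case bidirectional bounds go back to~\cite{LBG15}, and Cui, Wei and Yang~\cite{CWY26} determine the query complexity of single-pair PageRank for nonconstant stopping probability. Kwok, Wei and Yang~\cite{KWY25} extend level-by-level bidirectional estimation to diagonally dominant systems. None of these results settles the dependence on $\ell$ in our problem. Our lower bound borrows degree-preserving edge swaps from~\cite{BJTWY25} and a change-of-measure argument familiar from bandit problems~\cite{KCG16}.

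Unbiased rounding of small entries is an old Monte Carlo device, known as Russian roulette. It underlies randomized sparse iteration~\cite{LW17,WW23} and randomized pushes~\cite{RBS20,AGP21,AGP25}, and such pushes are combined with forward walks in~\cite{BJTWY25}. The usual analysis bounds the variance added at each level and sums over levels. The new points here are that a rounded iteration defines an \emph{exact} push schedule with nonnegative residuals, and that the variance under this schedule is bounded independently of the number of levels.

\section{The Pilot-Guided MSTP-Estimation Algorithm}

\subsection{Algorithm}

We use the same operations as~\cite{BL15}, each at unit cost: sampling from $\sigma$, evaluating $\sigma(v)$, sampling one transition, reading an in-degree $d^{in}(v)$, and reading one entry of an in-neighbor list together with its transition probability. Lists are in arbitrary order. Arithmetic, random draws and dictionary operations also have unit cost, and $n$ and $\dbar$ are known.

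Algorithm~\ref{alg:push} is the reverse stage. All its vectors are sparse column vectors, and minima are entrywise. At level $j$ the pilot $x_j$ is split into a base $b_j$ and an excess $q_j$, and only the base is rounded. We call the random choices of this stage the \emph{coins}.

\begin{algorithm}[ht]
\caption{PILOT-PUSH$(t,\lm,\theta)$}\label{alg:push}
\begin{algorithmic}[1]
\STATE $x_0=e_t$, \ $b_0=\min\{x_0,\theta\}$, \ $q_0=x_0-b_0$, \ $r_0=b_0$
\FOR{$j=0,\dots,\lm-1$}
\STATE Independently for each $v$, set $c_j(v)=\theta$ with probability $b_j(v)/\theta$, and $c_j(v)=0$ otherwise
\STATE $x_{j+1}=Pq_j+Pc_j$
\STATE $b_{j+1}=\min\{x_{j+1},\theta\}$, \ $q_{j+1}=x_{j+1}-b_{j+1}$, \ $r_{j+1}=Pq_j-q_{j+1}$
\ENDFOR
\RETURN the estimates $q_j$ and residuals $r_j$, $0\le j\le\lm$
\end{algorithmic}
\end{algorithm}

Let $V_0,V_1,\dots$ be a walk with $V_0\sim\sigma$, independent of the coins. Its \emph{score} for length $\ell$ is
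\[
X^\ell=\sum_{k=0}^{\ell}r_{\ell-k}(V_k).
\]
The \emph{single-length estimator} runs Algorithm~\ref{alg:push} with $\lm=\ell$ and returns $\sigma q_\ell$ plus the average score of $N$ independent walks.

Computing the scores for all lengths directly would take time $\lm^2$ per walk. Algorithm~\ref{alg:all} avoids this by sampling the residuals in pieces of size at most $\theta$.

\begin{algorithm}[ht]
\caption{Pilot-MSTP$(\sigma,t,\lm,\theta,N)$}\label{alg:all}
\begin{algorithmic}[1]
\STATE Run PILOT-PUSH$(t,\lm,\theta)$ and set $\widehat p^{\,\ell}=\sigma q_\ell$ for all $\ell\le\lm$
\STATE Let $R(v)=\sum_j r_j(v)$ and $m(v)=\lceil R(v)/\theta\rceil$. Where $R(v)>0$, build an alias table for the distribution $j\mapsto r_j(v)/R(v)$
\FOR{each of $N$ independent walks $V_0,\dots,V_{\lm}$ from $\sigma$, and each $k\le\lm$}
\STATE Draw $m(V_k)$ independent levels from the table of $V_k$
\STATE For each drawn level $j$ with $k+j\le\lm$, add $R(V_k)/(N\,m(V_k))$ to $\widehat p^{\,k+j}$
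\ENDFOR
\RETURN $\widehat p^{\,\ell}$ for all $\ell\le\lm$
\end{algorithmic}
\end{algorithm}

\subsection{Some Intuition Behind the Pilot}\label{sec:intuition}

The rule of~\cite{BL15} pushes a residual when it exceeds $\theta$. This keeps each residual small, but a single walk can collect $\ell$ of them. For example, let $t$ be absorbing, and let $u$ move to $t$ with probability $\theta\le1/(2\ell)$ and otherwise stay put. Then $u$ has residual $\theta$ at every positive level and is never pushed. A walk from $u$ scores $\ell\theta$ with probability at least $1/2$. If $\sigma$ gives mass at most $1/2$ to $u$ and the rest to a third, absorbing state, the score has variance at least $\ell\,\theta\,p^\ell_\sigma[t]/4$.

What should be small is the \emph{total} residual that a walk still expects to collect. Write
\[
h_j=P^je_t .
\]
From state $v$ with $j$ steps left, this total is $h_j(v)-q_j(v)$. The ideal choice is therefore $q_j=(h_j-\theta)^+$, a soft version of the target set of FAST-PPR~\cite{LBGS14}. Convexity would make its residuals nonnegative.

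We do not know $h_j$, so we substitute the pilot $x_j$. Rounding within $[0,\theta]$ does not change the excess $(x_j-\theta)^+$, so the residuals remain nonnegative for every outcome of the coins. An inaccurate pilot then causes no bias and can only affect the variance.

\subsection{Performance Analysis}\label{sec:analysis}

We begin with the push invariant of~\cite{ABC07,BL15}, in the form that we need.

\begin{lemma}\label{lem:inv}
For every outcome of the coins, all residuals are nonnegative, and $r_j=b_j-Pc_{j-1}$ for $j\ge1$. Moreover,
\begin{equation}\label{eq:inv}
g_j:=h_j-q_j=\sum_{k=0}^jP^kr_{j-k}.
\end{equation}
In particular $0\le g_j\le h_j$, and $p^\ell_\sigma[t]=\sigma q_\ell+\EE[X^\ell\mid\text{coins}]$.
\end{lemma}

\begin{proof}
For $j\ge1$ we have $q_j+b_j=x_j=Pq_{j-1}+Pc_{j-1}$. Hence
\[
r_j=b_j-Pc_{j-1}=\min\{Pq_{j-1},\ \theta-Pc_{j-1}\}.
\]
This is nonnegative because $q_{j-1}\ge0$, $c_{j-1}\le\theta$ and $P$ is stochastic. Equation~\eqref{eq:inv} follows by induction from $g_0=r_0$ and $g_j=Ph_{j-1}-Pq_{j-1}+r_j=Pg_{j-1}+r_j$.
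\end{proof}

Next we show that the rounding errors do not accumulate. They turn out to be the martingale part of a submartingale confined to $[0,\theta]$, so the classical second-moment argument for bounded submartingales applies.

\begin{lemma}\label{lem:pilot}
For all $j$ and $v$, we have $\EE x_j(v)=h_j(v)$, $\Var x_j(v)\le\theta^2$ and $\EE g_j(v)\le\theta$.
\end{lemma}

\begin{proof}
For $0\le i\le j$, let $a_i$ be row $v$ of $P^{j-i}$, so that $a_{i+1}P=a_i$. Put $B_i=a_ib_i\in[0,\theta]$, and for $i<j$ put $\Delta_i=a_i(c_i-b_i)$. Given the coins of the levels below $i$, the value $B_i$ is determined and $\Delta_i$ has mean zero.

Since $a_{i+1}x_{i+1}=a_i(q_i+c_i)=a_ix_i+\Delta_i$, we have $x_j(v)=h_j(v)+\sum_{i<j}\Delta_i$. Thus $\EE x_j(v)=h_j(v)$ and $\Var x_j(v)=\sum_{i<j}\EE\Delta_i^2$.

Lemma~\ref{lem:inv} gives $b_{i+1}\ge Pc_i$, so $B_{i+1}\ge a_ic_i=B_i+\Delta_i\ge0$. Squaring and taking expectations,
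\[
\EE B_{i+1}^2\ge\EE B_i^2+\EE\Delta_i^2 .
\]
These inequalities telescope to $\Var x_j(v)\le\EE B_j^2\le\theta^2$. Finally, $\EE g_j(v)=\EE[x_j(v)-q_j(v)]=\EE b_j(v)\le\theta$.
\end{proof}

The central estimate is the following. It would be immediate if $g_j\le\theta$ held always. We have this only in expectation, and $g_j$ is correlated with $r_j$.

\begin{lemma}\label{lem:score}
For every $\ell\le\lm$, we have $\EE[(X^\ell)^2]\le20\,\theta\,p^\ell_\sigma[t]$, the expectation being over the coins and the walk.
\end{lemma}

\begin{proof}
Divide $x,b,c,q,r,g,h$, the score $X=X^\ell$ and $p=p^\ell_\sigma[t]$ by $\theta$. In these units the threshold is $1$, and we must show $\EE X^2\le20p$. For a family of vectors $f=(f_j)$, write $f[k]=f_{\ell-k}(V_k)$.

\emph{Step 1: reduction to a sum along the walk.} Let $w_j(v)=\EE[r_j(v)g_j(v)]$, a deterministic quantity. We have $X^2\le2\sum_kr[k]\sum_{k'\ge k}r[k']$. Given the coins and $V_0,\dots,V_k$, the inner sum has mean $g[k]$, by~\eqref{eq:inv}. As the walk is independent of the coins,
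\begin{equation}\label{eq:energy}
\EE X^2\le2\,\EE\sum_{k=0}^\ell w[k].
\end{equation}
If $h[k]<8$ then $g[k]<8$, and if $k=\ell$ then $g[k]=b_0(V_\ell)\le1$. Such terms contribute at most $8\,\EE X\le8p$ to $\EE\sum_kw[k]$. It remains to bound, for each $K\in\{8,16,32,\dots\}$, the terms with $k<\ell$ and $K\le h[k]<2K$.

\emph{Step 2: a one-step bound.} Fix $K$ and put $\eta=8/K^2$. Call a pair $(v,j)$ \emph{high} if $h_j(v)\ge K/2$. At a high pair, Lemma~\ref{lem:pilot} and Chebyshev's inequality give
\begin{equation}\label{eq:rare}
\PP[b_j(v)<1]=\PP[x_j(v)<1]\le(K/2-1)^{-2}\le\eta .
\end{equation}
Define $F_j(v)=\EE[1-b_j(v)]$ at high pairs and $F_j(v)=0$ elsewhere. Then $0\le F_j\le\eta$.

Now fix a high pair $(v,j)$ with $j\ge1$. Let $H$ be the set of states $u$ for which $(u,j-1)$ is high, and put
\[
\lambda_j(v)=\sum_{u\notin H}P(v,u),\qquad
Y=\sum_{u\in H}P(v,u)\big(1-c_{j-1}(u)\big)-\big(1-b_j(v)\big).
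\]
By Lemma~\ref{lem:inv},
\[
0\le r_j(v)=\sum_uP(v,u)\big(1-c_{j-1}(u)\big)-\big(1-b_j(v)\big)\le Y+\lambda_j(v).
\]
So $Y\ge-\lambda_j(v)$ always. Also $Y\ge0$ when $b_j(v)=1$. By~\eqref{eq:rare}, the negative part of $Y$ therefore has mean at most $\eta\lambda_j(v)$. Since $\EE c_{j-1}=\EE b_{j-1}$, we have $\EE Y=(PF_{j-1})(v)-F_j(v)$. Hence
\begin{equation}\label{eq:phi}
0\le\EE Y^+\le\phi_j(v):=(PF_{j-1})(v)-F_j(v)+\eta\lambda_j(v).
\end{equation}
If in addition $h_j(v)<2K$, then $r_j(v)g_j(v)\le\lambda_j(v)g_j(v)+2KY^+$. Using $\EE g_j(v)\le1$, we obtain
\begin{equation}\label{eq:local}
w_j(v)\le\lambda_j(v)+2K\phi_j(v).
\end{equation}

\emph{Step 3: summing over excursions.} The quantities $h,F,\lambda,\phi$ are deterministic, so only the walk is random in this step. The process $h[k]$ is a nonnegative martingale with mean $p$. An \emph{excursion} starts at the first time $\tau<\ell$, after any previous excursion, at which $h[\tau]\ge K$. It ends at the first later time $\tau'$ at which $h[\tau']<K/2$ or $\tau'=\ell$.

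By Doob's maximal inequality, a first excursion occurs with probability at most $p/K$, and each excursion is followed by another with conditional probability at most $1/2$. The expected number of excursions is thus at most $2p/K$.

Condition on the walk up to the start $\tau$ of an excursion. For $\tau\le k<\tau'$ the pair $(V_k,\ell-k)$ is high, and $\lambda[k]$ is the conditional probability that $h[k+1]<K/2$. Such a drop ends the excursion, so
\[
\EE\sum_{\tau\le k<\tau'}\lambda[k]\le1.
\]
Likewise $(PF_{\ell-k-1})(V_k)$ is the conditional mean of $F[k+1]$. The $F$-terms of $\phi$ therefore telescope in expectation:
\[
\EE\sum_{\tau\le k<\tau'}\phi[k]\le\EE F[\tau']-F[\tau]+\eta\le2\eta .
\]
So each excursion contributes at most $1+4K\eta=1+32/K$ to the expected sum of $\lambda[k]+2K\phi[k]$.

Every $k<\ell$ with $K\le h[k]<2K$ lies in some interval $[\tau,\tau')$, and $\lambda[k]+2K\phi[k]\ge0$ throughout these intervals by~\eqref{eq:phi}. By~\eqref{eq:local}, these times contribute at most $(2p/K)(1+32/K)$ to $\EE\sum_kw[k]$. The sum over $K=8,16,\dots$ is $2p\,(\frac14+\frac{32}{48})<2p$. Now~\eqref{eq:energy} gives $\EE X^2\le2(8p+2p)$.
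\end{proof}

The accuracy guarantee follows.

\begin{theorem}\label{thm:acc}
Fix any $P,\sigma,t$, any $\theta>0$ and $N\ge1$, and any $\ell\le\lm$. Let $p=p^\ell_\sigma[t]$. The single-length estimator and the output $\widehat p^{\,\ell}$ of Algorithm~\ref{alg:all} are both nonnegative and unbiased, with variance at most $21\theta p/N$. Each is accurate with probability at least $9/10$ if
\begin{equation}\label{eq:N}
N\ge210\,\theta\,\min\Big\{\frac1{\epsilon\delta},\ \frac p{\delta^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Write either estimate as $\sigma q_\ell+\frac1N\sum_{i=1}^NS_i$, where $S_i$ comes from the $i$-th walk. For the single-length estimator, $S_i$ is that walk's score $X^\ell$. For Algorithm~\ref{alg:all}, given the coins and the walk, $S_i$ is a sum of independent variables in $[0,\theta]$ with total mean $X^\ell$. In both cases Lemma~\ref{lem:score} gives
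\[
\EE S_i^2\le\EE[(X^\ell)^2]+\theta\,\EE X^\ell\le21\theta p.
\]
Given the coins, the $S_i$ are independent and the estimate has mean exactly $p$, by Lemma~\ref{lem:inv}. Its variance thus equals its expected conditional variance, which is at most $21\theta p/N$. The last claim follows from Chebyshev's inequality and $\max\{\epsilon p,\delta\}^2\ge\max\{\epsilon\delta p,\delta^2\}$.
\end{proof}

We now choose $\theta$ and $N$. In the next theorem, the success probabilities hold for every target. The times are expectations over the algorithm's randomness and a uniformly random target.

\begin{theorem}\label{thm:time}
Let $P$ and $\sigma$ be arbitrary, let $0<p_f\le1/2$, and let $\Lambda$ be as in~\eqref{eq:Lambda}.
\begin{enumerate}[label=(\alph*),nosep]
\item For a given $\ell$, an unbiased estimate of $p^\ell_\sigma[t]$ that is accurate with probability at least $4/5$ can be computed in time $O(\ell\sqrt{\dbar\Lambda})$. Success probability $1-p_f$ costs a further factor $O(\log(1/p_f))$.
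\item Estimates for all $\ell\le\lm$, simultaneously accurate with probability at least $1-p_f$, can be computed in time $O\big(\lm\sqrt{\dbar/(\epsilon\delta)}\,\log(\lm/p_f)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Reverse work.} If $q_j(v)>0$ then $c_j(v)=\theta$. So both products in Algorithm~\ref{alg:push} are computed by scanning the in-neighbors of the states with $c_j(v)>0$. This scan also bounds the supports of the vectors at level $j+1$. It therefore pays for the remaining operations, including the products $\sigma q_\ell$ and the alias tables. Since $\PP[c_j(v)>0]=\EE b_j(v)/\theta\le h_j(v)/\theta$, the expected cost for target $t$ is
\begin{equation}\label{eq:rev}
O\Big(\lm+\frac1\theta\sum_{j<\lm}\sum_v\big(1+d^{in}(v)\big)P^j(v,t)\Big).
\end{equation}
As in~\cite{BL15}, we average over $t$ using $\sum_tP^j(v,t)=1$. This gives $O(\lm+\lm\dbar/\theta)$.

\textbf{Part (a).} Take $\theta=\sqrt{\dbar/\Lambda}$. Run the single-length estimator with $N_0=\lceil840\,\theta/\delta\rceil$ walks, obtaining $\widetilde p\ge0$. If $p>\delta$, Chebyshev's inequality gives $\PP[\widetilde p<p/2]\le84\theta/(N_0p)\le1/10$. So in all cases $2\widetilde p+\delta\ge p$ with probability at least $9/10$.

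Run the estimator again, with fresh coins and walks and with
\[
N=\Big\lceil210\,\theta\,\min\Big\{\frac1{\epsilon\delta},\ \frac{2\widetilde p+\delta}{\delta^2}\Big\}\Big\rceil,
\]
and return the result. By Theorem~\ref{thm:acc}, it is unbiased and is accurate with probability at least $4/5$.

The average of $\EE\widetilde p=p^\ell_\sigma[t]$ over targets is $1/n$. Hence the average of $\EE N$ is at most $1+420\,\theta\Lambda$. Also $N_0\le1+840\,\theta\Lambda$, because $\Lambda\ge1/\delta$. Each walk costs $O(\ell)$, so the total time is
\[
O\big(\ell(1+\dbar/\theta+\theta\Lambda)\big)=O\big(\ell\sqrt{\dbar\Lambda}\big).
\]
The median of $O(\log(1/p_f))$ independent repetitions fails with probability at most $p_f$.

\textbf{Part (b).} Take $\theta=\sqrt{\dbar\epsilon\delta}$. If $\theta\le1/n$, compute all the $h_j$ exactly, in time $O(\lm n\dbar)=O(\lm\dbar/\theta)$.

Otherwise run Algorithm~\ref{alg:all} with $N=\lceil210\,\theta/(\epsilon\delta)\rceil$. Given the coins, the expected number of levels drawn along one walk is at most
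\[
\lm+1+\frac1\theta\sum_{k,j\le\lm}\sigma P^kr_j\ \le\ \lm+1+\frac1\theta\sum_{i=0}^{2\lm}p^i_\sigma[t].
\]
To see the inequality, imagine Algorithm~\ref{alg:push} continued to level $2\lm$, group the terms by $i=k+j$, and apply Lemma~\ref{lem:inv}. The last term averages to $(2\lm+1)/(n\theta)=O(\lm)$ over targets. One run therefore takes time
\[
O\big(\lm(\dbar/\theta+N)\big)=O\big(\lm\sqrt{\dbar/(\epsilon\delta)}\big).
\]
Take medians, length by length, over $O(\log(\lm/p_f))$ independent runs, and apply a union bound.
\end{proof}

A median need not be unbiased, but unbiasedness can be restored if it is required. Let $\mu$ be the median and $\widehat p$ the first repetition. With probability $p_f$, output $\mu+(\widehat p-\mu)/p_f$ in place of $\mu$. This raises the failure probability by at most $p_f$.

\subsection{A Matching Lower Bound}\label{sec:lower}

Here we give the algorithm more power. It knows the state set and may query any state. Besides the earlier operations, it may read out-degrees, entries of out-neighbor lists, and arbitrary entries $P(u,v)$. Only queries are counted. Lists are still in arbitrary order; sorted lists combined with adjacency queries form a stronger model~\cite{BJTWY25}.

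\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Let $\epsilon\le1/10$ and $\delta\le\delta_0$, and let $\ell,d,n$ be integers with $\ell\ge4$, $2\le d\le\Lambda$ and $n\ge8\ell\sqrt{d\Lambda}$. Consider simple random walks on $n$-vertex digraphs of average degree at most $d$. Suppose an algorithm estimates $p^\ell_\sigma[t]$ accurately with probability at least $2/3$ for every such walk, source state and target. Then for some such walk and source state, its expected number of queries for a uniformly random target is at least $c\,\ell\sqrt{d\Lambda}$.
\end{theorem}

\begin{proof}
The source will feed $W$ long paths, called lanes, each of which may hide one exit. We show that the algorithm must learn where $\Omega(W)$ lanes lead, and that each of these costs $\Omega(\ell)$ queries. Put
\[
L=\lfloor\ell/2\rfloor-1,\qquad M=\lfloor\sqrt{\Lambda/d}\rfloor,\qquad W=Md,\qquad C=\lfloor n/(8LM)\rfloor .
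\]
Then $L\ge\ell/5$, $\frac12\sqrt{d\Lambda}\le W\le\sqrt{d\Lambda}$, $WM\le\Lambda$ and $n/16\le CLM\le n/8$.

\textbf{The base graph.} It has three parts.
\begin{itemize}[nosep,leftmargin=*]
\item A vertex $s$ starts $W$ \emph{lanes} $s\to u_{i,1}\to\dots\to u_{i,L+1}$, indexed by $i=(m,a)\in[M]\times[d]$.
\item For each $\gamma\in[C]$ there is a hub $y_\gamma$. For each $m\in[M]$ it has an incoming path $v_{\gamma,m,1}\to\dots\to v_{\gamma,m,2L}\to y_\gamma$ and an outgoing path $y_\gamma\to t_{\gamma,m,1}\to\dots\to t_{\gamma,m,L}$.
\item There are $d$ vertices $z_1,\dots,z_d$, each with an edge to every $v_{\gamma,m,j}$.
\end{itemize}
The source is $s$ if $\ell=2L+2$. If $\ell=2L+3$, the source is an extra vertex whose only edge leads to $s$. This uses at most $2+W(L+1)+C(3LM+1)+d\le n$ vertices. Add isolated vertices to reach $n$, and put a self-loop on every vertex that has no outgoing edge. The number of edges is at most $n+W+CM+2dCLM\le dn$.

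\textbf{The hidden exits.} Each lane $i=(m,a)$ independently receives a \emph{label} in $\{\bot\}\cup([C]\times[L])$ and an independent uniform \emph{position} $k\in[L]$. If the label is $\bot$, nothing changes. If it is $(\gamma,o)$, we replace the edges
\[
u_{i,k}\to u_{i,k+1},\quad z_a\to v_{\gamma,m,k+o}
\qquad\text{by}\qquad
u_{i,k}\to v_{\gamma,m,k+o},\quad z_a\to u_{i,k+1}.
\]
The new edges take the vacated slots in the adjacency lists. Different lanes use different edges, and no degree changes.

A walk from $s$ that enters a lane labeled $(\gamma,o)$ reaches $y_\gamma$ at time $2L+2-o$, whatever the position. Fix a target $t=t_{\gamma,m,o}$. It follows that
\begin{equation}\label{eq:count}
p^\ell_\sigma[t]=\frac Z{WM},\qquad\text{where $Z$ is the number of lanes labeled $(\gamma,o)$.}
\end{equation}

\textbf{Two label distributions.} Put $A=\min\{\epsilon^{-2},\,WM/n\}$ and $G=1000(1+\sqrt A)$. Let $\nu$ give probability $A/W$ to each label other than $\bot$. These labels have total mass $CLA/W\le CLM/n\le1/8$, and in particular $A\le W/8$. Since $W\ge\frac12\delta^{-1/2}$, we also have $G\le W/8$ if $\delta_0$ is small enough.

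Obtain $\nu'$ from $\nu$ by moving mass $G/W$ from $\bot$ to $(\gamma,o)$. Then $\nu'(\bot)\ge3/4\ge(A+G)/W$. Bounding relative entropy by the $\chi^2$-divergence, and using $G^2\le2\cdot10^6(1+A)$, we get
\begin{equation}\label{eq:kl}
\KL(\nu\|\nu')\le\frac{G^2}{W^2}\Big(\frac W{A+G}+\frac1{\nu'(\bot)}\Big)\le\frac{2G^2}{W(A+G)}\le\frac{4\cdot10^6}W .
\end{equation}

\textbf{An accurate estimate distinguishes them.} Let $\xi=\delta WM$, so that $\xi\le\min\{1/\epsilon,\,1+1/(n\delta)\}$. We claim that $\xi\le1+\sqrt A$. This is clear if $A=\epsilon^{-2}$. Otherwise $A=\xi/(n\delta)\ge\xi(\xi-1)$, which again implies it.

The mean of $Z$ is $A$ under $\nu$ and $A+G$ under $\nu'$. Under either law, Chebyshev's inequality gives $|Z-\EE Z|\le G/4$ except with probability at most $16(A+G)/G^2<0.02$. On this event,
\[
\epsilon Z\le\epsilon A+\tfrac54\epsilon G\le\sqrt A+G/8<G/4 .
\]
Also $\xi<G/4$. By~\eqref{eq:acc} and~\eqref{eq:count}, an accurate estimate then satisfies $|WM\widehat p-\EE Z|<G/2$.

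Hence the event $WM\widehat p<A+G/2$ has probability at least $0.64$ under $\nu$ and at most $0.36$ under $\nu'$. Call the algorithm's random bits and the replies it receives its \emph{transcript}. By Pinsker's inequality, the law of the transcript under $\nu$ has relative entropy at least $1/10$ with respect to its law under $\nu'$.

\textbf{Labels are expensive.} Give the algorithm the base graph for free. Sampling a transition amounts to reading a uniformly random slot of an out-list, so it suffices to consider list slots and matrix entries. Each query whose answer can differ from that in the base graph concerns a single lane, which the query determines. For each label of that lane, at most one position changes the answer; call it \emph{critical}. Indeed, there are only two kinds of such queries:
\begin{itemize}[nosep,leftmargin=*]
\item A query about an edge leaving $u_{i,k}$ or entering $u_{i,k+1}$ concerns lane $i$, and only position $k$ can be critical.
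\item A query about the entry or a slot of the base edge $z_a\to v_{\gamma',m',j}$ concerns lane $(m',a)$, and for the label $(\gamma',o')$ only position $j-o'$ can be critical. Labels with another hub do not affect it.
\end{itemize}

We answer these queries with a more informative oracle. All lanes start \emph{closed}. On a query concerning a closed lane, the oracle privately crosses off one position of that lane. It chooses the critical position if there is one that is not yet crossed off, and otherwise the smallest position not yet crossed off. If this is the true position, the lane is \emph{opened}, and its label and position are revealed. If not, the oracle replies ``closed'', and the base graph's answer is correct. The original answers can be recovered from these replies, so the lower bound of $1/10$ also holds for the new transcripts.

Given all labels and the transcript so far, the position of a closed lane is uniform among those not crossed off. So the $j$-th query to a closed lane opens it with probability exactly $1/(L-j+1)$, \emph{whatever the labels are}. By induction, given the transcript, the labels of the closed lanes remain independent with their original law. An opening therefore reveals a fresh sample from $\nu$ or $\nu'$, together with a position that is determined by this sample and the transcript.

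Let $J$ be the number of opened lanes and $Q$ the number of queries. By the chain rule, the relative entropy between the two laws of the transcript is $\EE_\nu[J]\,\KL(\nu\|\nu')$. A query with $j\le L/2$ opens its lane with probability at most $2/L$, and at most $2Q/L$ lanes receive more than $L/2$ queries. Thus $\EE_\nu J\le4\,\EE_\nu Q/L$. Together with~\eqref{eq:kl}, this gives
\[
\frac1{10}\le\frac{4\,\EE_\nu Q}L\cdot\frac{4\cdot10^6}W,
\qquad\text{so}\qquad
\EE_\nu Q=\Omega(LW)=\Omega\big(\ell\sqrt{d\Lambda}\big).
\]

This holds for each of the $CLM\ge n/16$ targets $t_{\gamma,m,o}$. Neither $\nu$ nor the source depends on the target. Averaging over targets, and then fixing a graph in the support of the distribution, proves the theorem.
\end{proof}

The condition $d\le\Lambda$ loses nothing. For larger degrees and $n\ge8\ell\Lambda$, the theorem with $d=\lfloor\Lambda\rfloor$ gives $\Omega(\ell\Lambda)$. Plain Monte Carlo has variance at most $p/N$, so it attains $O(\ell\Lambda)$ with the sample sizes from the proof of Theorem~\ref{thm:time}(a), taken at $\theta=1$.

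\section{Applications of the Estimator}

Most of the settings below were proposed in~\cite{BL15}. The bounds are for constant success probability.

\begin{itemize}[leftmargin=*]
\item \textbf{Stationary probabilities.} Suppose we know a time $\tau$ at which $\sigma P^\tau$ is within $\delta$ of the stationary distribution in every coordinate. Theorem~\ref{thm:time}(a) then estimates a stationary probability, with constant relative error plus additive error $O(\delta)$, in average time $O(\tau\sqrt{\dbar/\delta})$. The corresponding bound in~\cite{BL15} has $\tau^{3/2}$ in place of $\tau$.

\item \textbf{Graph diffusions and heat kernels.} Let $f=\sum_{\ell\le\lm}\alpha_\ell\,p^\ell_\sigma[t]$, where $\alpha_\ell\ge0$ and $\sum_\ell\alpha_\ell\le1$. Estimate $f$ by $\sum_\ell\alpha_\ell\widehat p^{\,\ell}$, using one run of Algorithm~\ref{alg:all}. By the Minkowski and Cauchy--Schwarz inequalities, the standard deviation is at most
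\[
\sum_\ell\alpha_\ell\sqrt{21\theta p^\ell_\sigma[t]/N}\le\sqrt{21\theta f/N}.
\]
With the choices in the proof of Theorem~\ref{thm:time}(b), we get an accurate estimate in average time $O(\lm\sqrt{\dbar/(\epsilon\delta)})$, with no logarithmic factor.

\item \textbf{Worst-case targets in Eulerian graphs.} For the simple random walk on an Eulerian digraph, and in particular on an undirected graph, the degrees satisfy $\sum_vd(v)P^j(v,t)=d(t)$. So~\eqref{eq:rev} is $O(\ell+\ell\,d(t)/\theta)$ without any averaging. With $\theta=\sqrt{d(t)\epsilon\delta}$, the single-length estimator is accurate in expected time $O(\ell\sqrt{d(t)/(\epsilon\delta)})$ for every target.

\item \textbf{Time-inhomogeneous chains.} For a single length, the proofs never use that the same matrix acts at every level. Replacing powers by ordered products, Theorem~\ref{thm:time}(a) holds for $\sigma P_1\cdots P_\ell e_t$, where $\dbar$ is now the mean of the average degrees of $P_1,\dots,P_\ell$.
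\end{itemize}

\end{document}
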